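\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,cite}

\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand\bbr{\mathbb{R}}
\newcommand\bbe{\mathbb{E}}
\newcommand\calF{\mathcal{F}}
\newcommand\calH{\mathcal{H}}

\title{\bf A sharp quantitative Fundamental Lemma\\ under arbitrary causal feedback with dither}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantitative versions of Willems' Fundamental Lemma assume an input that is persistently exciting (PE) at a known level. In closed loop, one can only add a dither to the control signal, and the feedback may counteract it. We determine how much excitation survives under an arbitrary causal, possibly nonlinear and adaptive, controller. Suppose that the dither is unpredictable with bounded kurtosis, and that the power of the $m$ inputs stays below $\gamma$ times the dither power by a fixed margin. Then, with high probability, the PE level of order $L$ is at least a constant times $\gamma^{1-m}\exp(-2\sqrt{mL\ln\gamma})$ times its open-loop value. For plants with poles in the closed unit disc and arbitrary exogenous disturbances, the input-state data obey the same law relative to a Gramian of horizon $T$, with exponent $4\sqrt{mT\ln\gamma}$. Unstable plants are covered by measuring power and Gramian relative to a stabilizing gain. Up to a logarithm, the required data length is quadratic in the dimensions and the horizon, and it does not depend on the system matrices. The constants $2$ and $4$ are optimal as $L/m\to\infty$ and $T/m\to\infty$, respectively, and no other dither signal improves them.
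\end{abstract}

\section{Introduction}
By the Fundamental Lemma~\cite{willems}, a single trajectory of a controllable linear time-invariant (LTI) system of order $n$ spans all trajectories of length $L$ if its input is persistently exciting (PE) of order $L+n$. This result underlies much of data-driven control~\cite{survey}, and its input condition is necessary if the conclusion is to hold for all such systems~\cite{shakouri}. Since rank conditions say nothing about sensitivity to noise, quantitative versions were derived by Coulson et al.~\cite{coulson} and, building on Green and Moore~\cite{green}, by Berberich et al.~\cite{berberich}; see~\cite{wang} for bounded disturbances. These results start from a bound $H_L(u)H_L(u)^\top\succeq K_{\mathrm u}$, at a suitable depth $L$, for the Hankel matrix
\begin{align*}
H_L(u)=\begin{bmatrix}u_{[0,L-1]}&u_{[1,L]}&\dots&u_{[N-L,N-1]}\end{bmatrix},
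\end{align*}
and turn it into a lower bound for the input-state data.

In adaptive control and in online data-driven control, such a bound is itself the difficulty. The input has the form $u_k=v_k+e_k$, where a controller computes $v_k$ from the past and only the dither $e_k$ is free. The controller sees the effect of earlier dither values and may reject them like any other disturbance. Classical results on dithered adaptive loops give almost sure asymptotic growth rates for the smallest eigenvalue of the data~\cite{laiwei,chenguo}. Finite-sample results are available for linear loops~\cite{mixing}, for gains that are frozen over long epochs~\cite{naive}, and for a fixed analytic stabilizing policy~\cite{musavi}. To our knowledge, it has not been determined how much excitation can be guaranteed when the controller is arbitrary, or whether the loss is polynomial or exponential in the dimensions.

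We show that it is neither. Let $\gamma>1$ bound the ratio of input power to dither power, and let $m$ be the number of inputs. Over a horizon of $T$ steps, the fraction of the excitation that survives is governed by
\begin{align}\label{eq:law}
\gamma^{1-m}\exp\big(-c\sqrt{mT\ln\gamma}\big),
\end{align}
where $c=2$ for the input Hankel matrix and $c=4$ for the input-state data. More precisely:
1)~For an unpredictable dither with bounded kurtosis and for exogenous disturbances, we prove a directional, finite-sample lower bound of the form~\eqref{eq:law}. It holds for every causal controller, whenever the realized power is below the level $\gamma$ by a margin. For unstable plants, the power is measured relative to a stabilizing gain.
2)~Both values of $c$ are optimal as $T/m\to\infty$, and the power $\gamma^{1-m}$ is optimal as $\gamma\to\infty$ if $T\geq m$. In each case, one LTI controller enforces the loss against every dither signal.
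3)~In a loop with a controllable plant and bounded average power, a dither of variance $k^{-\alpha}$ yields excitation at least $N^{1-m\alpha-o(1)}$. This exponent does not depend on the system order.

The proof treats the suppression of one direction of the data as a linear-quadratic control problem. It combines several known ideas. That Bode-type integral constraints bind all causal controllers is familiar from~\cite{martins}. The function-theoretic estimates are the classical growth bound for the Nevanlinna class~\cite{privalov} and the treatment of polynomial inequalities through univalent functions~\cite{dubinin}; square-root exponents of related origin occur in~\cite{bek}. Lower tail bounds under fourth moments are standard~\cite{oliveira}. The scalar filters in our extremal controllers are noise-shaping filters, as used in sigma-delta modulation~\cite{gunturk}.

Section~\ref{sec:pe} establishes PE of the output of an LTI system under feedback. Section~\ref{sec:fl} derives the closed-loop Fundamental Lemma, and Section~\ref{sec:sharp} proves sharpness.

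\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, and $\succeq$ for the semidefinite order. The vector $u_{[a,b]}$ stacks $u_a,\dots,u_b$, and $u=u_{[0,N-1]}$. The number of columns of $H_L(u)$ is $N_L=N-L+1$. The variable $z$ stands for the unit \emph{delay}, so that stable transfer functions are analytic on the closed unit disc. The mean of a function $f$ over the unit circle is $\langle f\rangle$. For a matrix-valued power series $F(z)=\sum_{j\geq0}F_jz^j$, we let
\[
\|F\|_{[r]}^2=\sum_{j\geq0}r^{2j}\|F_j\|^2,
\]
which is the mean of $\|F\|^2$ over the circle $|z|=r$.

\section{Persistence of excitation under feedback}\label{sec:pe}
We describe the setting in Section~\ref{subsec:setting} and collect three auxiliary estimates in Section~\ref{subsec:aux}. The PE bound for the output follows in Section~\ref{subsec:output}.

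\subsection{Dithered inputs}\label{subsec:setting}
We study the system
\begin{align}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+Du_k+w_k',\qquad u_k=v_k+e_k,
\end{align}
where $x_k\in\bbr^n$, $u_k\in\bbr^m$, $y_k\in\bbr^p$, and $w_k,w_k'$ are disturbances. Its Markov parameters are $\Gamma_0=D$ and $\Gamma_j=CA^{j-1}B$ for $j\geq1$. The Gramian of horizon $T$ is
\[
W_T=\sum_{j=0}^{T-1}\Gamma_j\Gamma_j^\top .
\]

\begin{assumption}\label{ass}
There is a filtration $(\calF_k)_{k\geq0}$ such that $x_0$ and the sequences $w,w'$ are $\calF_0$-measurable, $v_k$ is $\calF_k$-measurable, and $e_k$ is $\calF_{k+1}$-measurable and square integrable. For some $\sigma>0$, $\kappa\geq1$ and all $a\in\bbr^m$,
\[
\bbe[e_k\mid\calF_k]=0,\qquad
\bbe[e_ke_k^\top\mid\calF_k]\succeq\sigma^2I_m,\qquad
\bbe[(a^\top e_k)^4\mid\calF_k]\leq\kappa\,\bbe[(a^\top e_k)^2\mid\calF_k]^2 .
\]
\end{assumption}

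Gaussian white noise and independent random signs satisfy these conditions with $\kappa=3$. The disturbances may have any size. They may be deterministic, or random and independent of the dither, but they may not react to it. The controller may know the model, the whole past and all future disturbances. It only cannot predict the dither, and some such restriction is needed to exclude $v_k=-e_k$.

Throughout, we fix $\gamma>1$ and $\varepsilon,\delta\in(0,1)$, and we abbreviate
\begin{align}\label{eq:lambda}
\lambda_c(T)=\frac{\varepsilon}{20}\,\gamma^{1-m}\exp\big(-c\sqrt{mT\ln\gamma}\big).
\end{align}
We call a data length $N$ \emph{sufficient for size $q$} if
\begin{align}\label{eq:length}
N\geq C_0\,\kappa\,\varepsilon^{-2}\big(q^2\ln(2N\gamma)+\ln(1/\delta)\big),
\end{align}
where $C_0$ is a large absolute constant.

\subsection{Auxiliary estimates}\label{subsec:aux}
In the first two lemmas, $F$ is a $1\times m$ function that is analytic on a neighborhood of the closed unit disc. The first lemma is a form of the Bode--Szeg\H{o} inequality.

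\begin{lemma}\label{lem:bode}
Any $m\times m$ polynomial matrix $U$ with $U(0)=I_m$ satisfies
\[
\|U\|_{[1]}^2+\|FU\|_{[1]}^2\geq m\exp\Big(\tfrac1m\big\langle\ln(1+\|F\|^2)\big\rangle\Big).
\]
\end{lemma}
\begin{proof}
The left-hand side equals $\langle\operatorname{tr}P\rangle$ for $P=U^*(I_m+F^*F)U$. The inequality of arithmetic and geometric means and Jensen's inequality give $\langle\operatorname{tr}P\rangle\geq m\exp(\frac1m\langle\ln\det P\rangle)$. Here $\det P=(1+\|F\|^2)|\det U|^2$, and $\langle\ln|\det U|\rangle\geq\ln|\det U(0)|=0$ by subharmonicity.
\end{proof}

The second lemma bounds the coefficients of $F$ in terms of the same logarithmic integral.

\begin{lemma}\label{lem:growth}
Let $\mu>0$, let $T\geq1$ be an integer, and set $M=\exp(\mu+2\sqrt{\mu T})$. Suppose that $\langle\ln(1+\|F\|^2)\rangle\leq\mu$. Then $\|F\|_{[r_0]}^2<M$ in each of the following cases:
\begin{itemize}
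\item[(i)] $r_0=(1+\sqrt{\mu/T})^{-1}$;
\item[(ii)] $r_0=1$ and $F$ is a polynomial of degree at most $T$.
\end{itemize}
\end{lemma}
\begin{proof}
It suffices to show that $1+\|F(z)\|^2\leq M$ for $|z|=r_0$.

(i) The function $\ln(1+\|F\|^2)$ is nonnegative and subharmonic. Its Poisson integral bounds it on $|z|=r_0$ by $\frac{1+r_0}{1-r_0}\mu=\ln M$.

(ii) By the Fej\'er--Riesz theorem, $1+\|F\|^2=|\varphi|^2$ on the unit circle, where $\varphi$ is a polynomial of degree at most $T$ with $\varphi(0)>0$ and all zeros $z_j$ outside the closed disc. Thus $\varphi(0)^2\leq e^{\mu}$, and $|\varphi|\geq1$ on the disc by the minimum principle. The function $f(z)=z\varphi(z)^{-2/T}$ therefore maps the open disc into itself. For $|z|<\min_j|z_j|$, we have $\operatorname{Re}\frac{z}{z-z_j}<\frac12$, and hence
\[
\operatorname{Re}\frac{zf'(z)}{f(z)}=1-\frac2T\sum_j\operatorname{Re}\frac{z}{z-z_j}>0 .
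\]
So $f$ is starlike, and in particular injective, on a neighborhood of the closed disc~\cite{duren}.

Fix $|z_0|=1$, put $t=|f(z_0)|\in(0,1]$, and choose $|\xi|=1$ with $\xi f(z_0)=-t$. The Koebe function $\mathsf k(z)=z/(1-z)^2$ is injective on the open disc and omits $-1/4$. Therefore $\mathsf k(\xi f)$ is injective on the open disc and omits $-t/(1+t)^2$. By Koebe's theorem~\cite{duren}, the image of an injective analytic function $g$ on the disc with $g(0)=0$ contains all points of modulus less than $|g'(0)|/4$. It follows that
\[
\frac{4t}{(1+t)^2}\geq f'(0)\geq e^{-\mu/T},\qquad\text{that is,}\qquad \cosh\big(\tfrac12\ln\tfrac1t\big)\leq e^{\mu/(2T)} .
\]
For $x\geq0$, we have
\begin{align}\label{eq:arcosh}
\operatorname{arcosh}(e^x)=x+\ln\big(1+\sqrt{1-e^{-2x}}\big)\leq x+\sqrt{2x}.
\end{align}
Hence $\ln|\varphi(z_0)|^2=T\ln\frac1t\leq\mu+2\sqrt{\mu T}$.
\end{proof}

The third lemma says that predictable shifts cannot noticeably reduce the energy of the dither.

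\begin{lemma}\label{lem:tail}
Let Assumption~\ref{ass} hold. Let $R_k$ be deterministic matrices with $\|R_k\|^2\geq\psi>0$, and let $c_k$ be $\calF_k$-measurable vectors. For any $\eta\in(0,1)$ and $N'\geq1$,
\[
\mathbb P\Big(\sum_{k=0}^{N'-1}\|R_ke_k+c_k\|^2\leq(1-\eta)\sigma^2\psi N'\Big)\leq\exp\Big(-\frac{\eta^2N'}{8\kappa}\Big).
\]
\end{lemma}
\begin{proof}
Write $\bbe_k=\bbe[\,\cdot\mid\calF_k]$ and $X_k=\|R_ke_k+c_k\|^2$. Then $\bbe_kX_k=\bbe_k\|R_ke_k\|^2+\|c_k\|^2\geq\sigma^2\psi$. Since $X_k\leq2\|R_ke_k\|^2+2\|c_k\|^2$, Minkowski's inequality over the rows of $R_k$ gives $(\bbe_kX_k^2)^{1/2}\leq2\sqrt\kappa\,\bbe_kX_k$. Thus $Y_k=X_k/\bbe_kX_k\geq0$ satisfies, for $t\geq0$,
\[
\bbe_k\exp(-tY_k)\leq1-t+2\kappa t^2\leq\exp(-t+2\kappa t^2).
\]
Iterating this bound and applying Markov's inequality with $t=\eta/(4\kappa)$ shows that $\sum_kY_k\leq(1-\eta)N'$ has at most the stated probability. Finally, $X_k\geq\sigma^2\psi Y_k$.
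\end{proof}

\subsection{When does a dithered input imply a PE output?}\label{subsec:output}
The next theorem is a closed-loop counterpart of the output PE bounds in~\cite{green,berberich}.

\begin{theorem}\label{thm:output}
Let Assumption~\ref{ass} hold, let all eigenvalues of $A$ lie in the closed unit disc, and let $T\geq1$. Suppose that $N$ is sufficient for size $n+m+p+T$. Then the following implication holds with probability at least $1-\delta$:
\begin{align}\label{eq:output}
\sum_{k=0}^{N-1}\|u_k\|^2\leq(1-\varepsilon)\gamma m\sigma^2N
\qquad\Longrightarrow\qquad
\sum_{k=0}^{N-1}y_ky_k^\top\succeq\sigma^2N\lambda_4(T)\,W_T .
\end{align}
If $\Gamma_j=0$ for all $j\geq T$, the same holds with $\lambda_2(T)$ in place of $\lambda_4(T)$.
\end{theorem}
\begin{proof}
We scale all signals such that $\sigma=1$. We also condition on $\calF_0$, so that $x_0,w,w'$ are deterministic. Set
\[
\mu=m\ln\gamma,\qquad \eta=\varepsilon/6,\qquad b=\sqrt{\gamma mN},\qquad \varrho=e^{-1/T},\qquad r=\varrho r_0 .
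\]
Here $r_0$ and $M$ are taken from Lemma~\ref{lem:growth}, using case (i) for the first claim and case (ii) for the second. For a direction $a\in\bbr^p$, define the transfer function $G_a(z)=\sum_ja^\top\Gamma_jz^j$ and the seminorm $|a|_*=\|G_a\|_{[r]}/\sqrt M$. The vector $y^a=(a^\top y_k)_{k=0}^{N-1}$ can be written as
\[
y^a=\mathcal G_au+d_a,
\]
where $\mathcal G_a$ is the block lower triangular Toeplitz matrix of $G_a$, and $d_a$ is deterministic and linear in $a$.

\emph{Step 1: A bound that is uniform over all systems.}
Let $|a|_*\leq1$ and $\chi(z)=\det(I-zA)$. As in~\cite{green,berberich}, the Cayley--Hamilton theorem shows that $\chi G_a$ is a polynomial of degree at most $n$. On the closed disc, $(1-|z|)^n\leq|\chi(z)|\leq2^n$. Hence $\|\chi G_a\|_{[1]}\leq r^{-n}\|\chi G_a\|_{[r]}\leq(2/r)^n\sqrt M$, and therefore
\begin{align}\label{eq:Lambda}
\|G_a(z)\|\leq\Lambda/e\quad\text{for }|z|\leq e^{-1/N},\qquad\text{where }\Lambda=e\sqrt{(n+1)M}\,(4N/r)^n .
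\end{align}
Parseval's identity on the circle $|z|=e^{-1/N}$ now gives $\|\mathcal G_au\|\leq\Lambda\|u\|$ for all $u$.

We have $\ln M\leq2\mu+T$ and $\ln(1/r)\leq1+\ln(1+\sqrt\mu)$. So $\ln\Lambda$ is at most an absolute constant times $(n+m+T)\ln(2N\gamma)$. Put $N_0=\lceil T\ln(\Lambda^2/\eta)\rceil$ and $\zeta=\sqrt\varepsilon/(60\Lambda)$. If $C_0$ is large enough, then~\eqref{eq:length} implies
\begin{align}\label{eq:used}
N\geq2T,\qquad N_0\leq\eta N,\qquad (3/\zeta)^p\exp\Big(-\frac{\eta^2(1-\eta)N}{8\kappa}\Big)\leq\delta .
\end{align}

\emph{Step 2: The cost of reacting to one dither value.}
Let $|a|_*=1$. The function $F(z)=G_a(\varrho z)$ has $\|F\|_{[r_0]}^2=M$, so Lemma~\ref{lem:growth} yields $\langle\ln(1+\|F\|^2)\rangle>\mu$. Let $U$ be any polynomial matrix with $U(0)=I_m$. Lemma~\ref{lem:bode}, applied to $U(\varrho z)$, gives
\[
\|U\|_{[\varrho]}^2+\|G_aU\|_{[\varrho]}^2\geq m\gamma .
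\]
Since $\sqrt\varrho\leq e^{-1/N}$, the bound~\eqref{eq:Lambda} shows that the coefficients of $G_aU$ with index $j\geq N_0$ contribute at most
\[
\varrho^{N_0}\|G_aU\|_{[\sqrt\varrho]}^2\leq e^{-N_0/T}\Lambda^2\|U\|_{[1]}^2\leq\eta\|U\|_{[1]}^2
\]
to the left-hand side. Consequently,
\begin{align}\label{eq:cost}
\|U\|_{[1]}^2+\sum_{j<N_0}\|(G_aU)_j\|^2\geq\frac{m\gamma}{1+\eta}\geq(1-\eta)m\gamma .
\end{align}

\emph{Step 3: One direction.}
Keep $a$ fixed with $|a|_*=1$. Factor $I+\mathcal G_a^\top\mathcal G_a=R^\top R$ with $R$ invertible and block \emph{lower} triangular, and call its $m\times m$ diagonal blocks $R_k$. The quadratic function $u\mapsto\|u\|^2+\|\mathcal G_au+d_a\|^2$ is nonnegative. Completing the square thus gives, for a deterministic vector $d'$,
\begin{align}\label{eq:square}
\|u\|^2+\|y^a\|^2\geq\|Ru+d'\|^2=\sum_{k=0}^{N-1}\|R_ke_k+c_k\|^2 .
\end{align}
The vector $c_k$ is an affine function of $v_k,u_0,\dots,u_{k-1}$, so it is $\calF_k$-measurable. This is the only place where the controller enters.

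By triangularity, $\|R_k\xi\|^2$ is the minimum of $\|\bar u\|^2+\|\mathcal G_a\bar u\|^2$ over all $\bar u\in\bbr^{mN}$ with $\bar u_0=\dots=\bar u_{k-1}=0$ and $\bar u_k=\xi$. Let $\xi$ run through the standard basis of $\bbr^m$, and take the polynomials $\sum_j\bar u_{k+j}z^j$ of the minimizers as the columns of $U$. Then $U(0)=I_m$ and
\[
\|R_k\|^2=\|U\|_{[1]}^2+\sum_{j<N-k}\|(G_aU)_j\|^2 .
\]
By~\eqref{eq:cost}, $\|R_k\|^2\geq(1-\eta)m\gamma$ for all $k\leq N-N_0$, and there are at least $(1-\eta)N$ such indices. By Lemma~\ref{lem:tail}, the sum in~\eqref{eq:square} is at least $(1-\eta)^3b^2\geq(1-\varepsilon/2)b^2$, except with probability $\exp(-\eta^2(1-\eta)N/(8\kappa))$. Outside this exceptional event,
\begin{align}\label{eq:onedir}
\|u\|^2\leq(1-\varepsilon)b^2\quad\Longrightarrow\quad\|y^a\|^2\geq\varepsilon b^2/2 .
\end{align}

\emph{Step 4: All directions.}
The set $\mathcal A=\{a:\ |a|_*=1,\ \|d_a\|\leq2\Lambda b\}$ lies in the unit ball of the seminorm $|a|_\circ=\max\{|a|_*,\|d_a\|/(2\Lambda b)\}$. It therefore contains a deterministic $\zeta$-net for $|\cdot|_\circ$ with at most $(3/\zeta)^p$ points. By~\eqref{eq:used}, the implication~\eqref{eq:onedir} holds at all net points with probability at least $1-\delta$.

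Assume that this is the case and that $\|u\|^2\leq(1-\varepsilon)b^2$. Step~1 gives $\|y^a\|\leq3\Lambda b|a|_\circ$ for all $a$. Every $a\in\mathcal A$ thus satisfies
\[
\|y^a\|\geq b\sqrt{\varepsilon/2}-3\Lambda b\zeta\geq b\sqrt{0.4\,\varepsilon}.
\]
If $|a|_*=1$ and $a\notin\mathcal A$, then $\|y^a\|\geq2\Lambda b-\Lambda b\geq b$. By homogeneity, we conclude for all $a\in\bbr^p$ that
\[
\|y^a\|^2\geq0.4\,\varepsilon b^2|a|_*^2\geq0.4\,\varepsilon\gamma mN\,\frac{r^{2T}}{M}\,a^\top W_Ta .
\]
Here $M=\gamma^m\exp(2\sqrt{\mu T})$. Moreover, $r^{2T}\geq\exp(-2-2\sqrt{\mu T})$ in case (i), and $r^{2T}=e^{-2}$ in case (ii). Both claims follow, since $0.4\,e^{-2}>1/20$.
\end{proof}

Theorem~\ref{thm:output} makes no stability assumption on the closed loop. Its premise concerns only the realized input and can be checked on the data. The plant enters the bound only through $W_T$, while the initial state and the disturbances do not enter at all. A first consequence involves no plant.

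\begin{corollary}\label{cor:input}
Let $u_k=v_k+e_k$ satisfy Assumption~\ref{ass}, and let $N_L$ be sufficient for size $3mL$. Then, with probability at least $1-\delta$,
\[
\sum_{k=0}^{N-1}\|u_k\|^2\leq(1-\varepsilon)\gamma m\sigma^2N_L
\qquad\Longrightarrow\qquad
H_L(u)H_L(u)^\top\succeq\sigma^2N_L\lambda_2(L)\,I_{mL}.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:output} with $T=L$ to the delay line with output $u_{[k-L+1,k]}$, over the $N_L$ steps starting at time $L-1$. Its initial state is $\calF_{L-1}$-measurable, its Markov parameters vanish for $j\geq L$, and $W_L=I_{mL}$.
\end{proof}

Corollary~\ref{cor:input} applies to any causal loop, including loops with nonlinear or time-varying plants. At depth $L+n$, it supplies the hypothesis that~\cite{coulson,berberich} require.

\section{A quantitative Fundamental Lemma in closed loop}\label{sec:fl}
We now allow $A$ to be arbitrary and consider the input-state matrix
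\[
\calH=\begin{bmatrix}H_1(x_{[0,N-L]})\\H_L(u)\end{bmatrix}.
\]
We compare it with the data of a linear reference loop. Let $K$ be any gain for which the eigenvalues of $A_K=A+BK$ lie in the closed unit disc, and let $\tilde u_k=u_k-Kx_k$. For $w=0$, a fixed unit lower triangular matrix $Z_K$ maps $(x_k,\tilde u_{[k,k+L-1]})$ to $(x_k,u_{[k,k+L-1]})$. For $\tau\geq0$, define
\begin{align}\label{eq:ref}
W_{K,\tau}=Z_K\begin{bmatrix}\sum_{j=0}^{\tau-1}A_K^jBB^\top(A_K^j)^\top&0\\0&I_{mL}\end{bmatrix}Z_K^\top .
\end{align}
This is the covariance of $(x_\tau,u_{[\tau,\tau+L-1]})$ when the undisturbed loop $u_k=Kx_k+e_k$ starts at rest and is driven by unit white noise. If $A$ has no eigenvalue outside the closed disc, one may take $K=0$, so that $Z_K=I$. If $(A,B)$ is controllable and $\tau$ is at least its controllability index, which does not depend on $K$, then $W_{K,\tau}\succ0$.

\begin{theorem}\label{thm:fl}
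Let Assumption~\ref{ass} hold, let $K$ be as above, and let $N_L$ be sufficient for size $3(n+mL+\tau)$. Then, with probability at least $1-\delta$,
\begin{align}\label{eq:fl}
\sum_{k=0}^{N-1}\|u_k-Kx_k\|^2\leq(1-\varepsilon)\gamma m\sigma^2N_L
\qquad\Longrightarrow\qquad
\calH\calH^\top\succeq\sigma^2N_L\lambda_4(\tau+L)\,W_{K,\tau}.
\end{align}
Suppose further that $w=0$, $w'=0$, $W_{K,\tau}\succ0$, and that the conclusion of~\eqref{eq:fl} holds. Then, for every trajectory $(\bar u,\bar y)$ of length $L$ with initial state $\bar x_0$, there is a vector $g$ such that
\begin{align}\label{eq:g}
\begin{bmatrix}H_L(u)\\H_L(y)\end{bmatrix}g=\begin{bmatrix}\bar u\\\bar y\end{bmatrix},\qquad
\|g\|^2\leq\frac{1}{\sigma^2N_L\lambda_4(\tau+L)}\begin{bmatrix}\bar x_0\\\bar u\end{bmatrix}^\top W_{K,\tau}^{-1}\begin{bmatrix}\bar x_0\\\bar u\end{bmatrix}.
\end{align}
\end{theorem}
\begin{proof}
The state $x_k$ is $\calF_k$-measurable, so $\tilde u_k=(v_k-Kx_k)+e_k$ is again a dithered input. Consider the system that has, at time $k+L-1$, the state $(x_k,\tilde u_{[k,k+L-2]})$, the input $\tilde u_{k+L-1}$ and the output
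\[
\begin{bmatrix}x_k\\u_{[k,k+L-1]}\end{bmatrix}=Z_K\begin{bmatrix}x_k\\\tilde u_{[k,k+L-1]}\end{bmatrix}+w_k'' .
\]
Here $w_k''$ is a linear function of $w_k,\dots,w_{k+L-2}$. Since $x_{k+1}=A_Kx_k+B\tilde u_k+w_k$, this system has the form~\eqref{eq:sys}, and its nonzero eigenvalues are those of $A_K$. Its initial state is $\calF_{L-1}$-measurable, and its Gramian of horizon $T=\tau+L$ is $W_{K,\tau}$. Theorem~\ref{thm:output}, applied over the $N_L$ steps starting at time $L-1$, yields~\eqref{eq:fl}.

For the second statement, let $g$ be the minimum norm solution of $\calH g=(\bar x_0,\bar u)$. The bound on $\|g\|$ follows by inverting the inequality in~\eqref{eq:fl}. Each output window is a fixed linear function of its initial state and its input window, so $H_L(y)g=\bar y$.
\end{proof}

The gain $K$ serves only for the analysis. The controller need not know it or be close to it, because the deviation enters the square root in~\eqref{eq:lambda} only through $\ln\gamma$. For a generic pair $(A,B)$, one can take $\tau=\lceil n/m\rceil$. Then $m(\tau+L)$ exceeds the number $n+mL$ of rows of $\calH$ by less than $m$. The bound~\eqref{eq:g} is relevant for data-driven prediction, where errors in the output data are multiplied by $g$.

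In adaptive control, the dither is often made to vanish over time~\cite{chenguo}. Theorem~\ref{thm:fl} gives the following rate.

\begin{corollary}\label{cor:dim}
Let $(A,B)$ be controllable, and let Assumption~\ref{ass} hold with $\sigma^2$ replaced by $(k+1)^{-\alpha}$ at time $k$, where $\alpha\geq0$. Almost surely on the event $\sum_{k<N}(\|x_k\|^2+\|u_k\|^2)=O(N)$, we have
\[
\liminf_{N\to\infty}\frac{\ln\lambda_{\min}(\calH\calH^\top)}{\ln N}\geq1-m\alpha .
\]
\end{corollary}
\begin{proof}
Fix a stabilizing $K$. For each large $N$, apply Theorem~\ref{thm:fl} with $\tau=n$, $\sigma^2=N^{-\alpha}$, $\gamma=N^\alpha\ln N$, $\varepsilon=1/2$ and $\delta=N^{-2}$. On the given event, the premise of~\eqref{eq:fl} holds for all large $N$. By the Borel--Cantelli lemma, so does the conclusion, almost surely. Finally, $\sigma^2N_L\lambda_4(n+L)=N^{1-m\alpha-o(1)}$.
\end{proof}

\section{Sharpness of the bounds}\label{sec:sharp}
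One might hope to avoid the loss~\eqref{eq:law} by using a multisine, bursts, or a dither that adapts to the data. The next result rules this out, because its inequalities hold for \emph{every} real sequence $e$ and every data length. All loops in it start at rest and have no disturbances.

\begin{theorem}\label{thm:sharp}
Let $m$, $T$ and $\gamma>1$ vary such that $\gamma$ stays bounded and, with $\omega=T/m$,
\begin{align}\label{eq:regime}
\omega\to\infty,\qquad\frac{\omega\ln\gamma}{(\ln\omega)^2}\to\infty .
\end{align}
Then the following statements eventually hold.
\begin{itemize}
\item[(i)] There are a controllable pair $(A,B)$ of order $n=o(T)$ and a gain $\hat K$, with $A$ and $A+B\hat K$ Schur stable, such that $u_k=\hat Kx_k+e_k$ gives $\|u\|^2\leq\gamma\|e\|^2$ for all $e$. Whenever $\tau+L=T$, there is a direction $a$ with $a^\top W_{0,\tau}a=1$ such that, for all $e$,
\[
a^\top\calH\calH^\top a\leq\exp\big(-(4-o(1))\sqrt{mT\ln\gamma}\big)\,\|e\|^2 .
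\]
\item[(ii)] There is a controller $v_k=\sum_{j=1}^{T-1}\hat K_ju_{k-j}$ such that, for all $e$, we have $\|u\|^2\leq\gamma\|e\|^2$ and
\[
\lambda_{\min}\big(H_T(u)H_T(u)^\top\big)\leq\exp\big(-(2-o(1))\sqrt{mT\ln\gamma}\big)\,\|e\|^2 .
\]
\end{itemize}
Moreover, for every $\gamma>1$ and $T\geq m$, statement (ii) holds with the exponential factor replaced by $(\sqrt\gamma-1)^{2(1-m)}$.
\end{theorem}
\begin{proof}
We use one construction with three choices of a scalar filter. Let $\beta>0$. Let $s$ be a real rational function without zeros or poles in the closed disc, such that $s(0)=1$ and $|s|\leq\sqrt\gamma-\beta$ on the unit circle. Let $J$ be the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere, and set
\[
S(z)=s(z)I_m-\beta zJ .
\]
Since $S(0)=I_m$, the controller $v=(I_m-S^{-1})u$ is strictly causal, and it produces $u=Se$. The spectral norm of $S$ on the circle is at most $\sqrt\gamma$, so $\|u\|^2\leq\gamma\|e\|^2$. The first row of $S^{-1}$ is
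\begin{align}\label{eq:row}
G(z)=\begin{bmatrix}s^{-1}&\beta z\,s^{-2}&\dots&(\beta z)^{m-1}s^{-m}\end{bmatrix}.
\end{align}
Filtering $u$ by $G$ returns the first component of $e$, whose energy is at most $\|e\|^2$. It remains to choose $s$ such that $E=\sum_{j<T}\|G_j\|^2$ is large.

For the last statement of the theorem, take $s=1$ and $\beta=\sqrt\gamma-1$. Then $S^{-1}$ is a polynomial of degree less than $T$. Using the coefficients of $G$ as a test vector gives
\begin{align}\label{eq:test}
\lambda_{\min}\big(H_T(u)H_T(u)^\top\big)\leq\|e\|^2/E,
\end{align}
and $E\geq\beta^{2(m-1)}$.

For (i) and (ii), let $\beta=\omega^{-2}$, $q=2\ln(\sqrt\gamma-\beta)$ and $\ell=\sqrt{\omega q}$. By~\eqref{eq:regime}, we have $q=(1-o(1))\ln\gamma$ and $\ln\omega=o(\ell)$. Hence
\begin{align}\label{eq:negl}
m\ell=(1-o(1))\sqrt{mT\ln\gamma},\qquad m\ln(1/\beta)=o(m\ell),\qquad\ln T=o(m\ell).
\end{align}

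(i) Put $\nu=\lceil\omega^{2/3}\rceil$, $\alpha=1-1/T$ and $h=(1+\alpha)(1-e^{-q/(2\nu)})=(1-o(1))q/\nu$. Take
\[
s(z)=\Big(\frac{1-\alpha z}{1-(\alpha-h)z}\Big)^\nu .
\]
Eventually $0<h<\alpha$. Then $|s(e^{i\theta})|$ is monotone in $\cos\theta$, and its maximum is $s(-1)=e^{q/2}=\sqrt\gamma-\beta$. All terms in the binomial expansion of
\[
s^{-m}=\Big(1+\frac{hz}{1-\alpha z}\Big)^{m\nu}
\]
have nonnegative coefficients. Let $j=T-m$ and $l=\lfloor m\ell\rfloor$. Since $\ell=O(\sqrt\omega)$, we have $l=o(m\nu)$ and $l=o(j)$. Keeping only the $l$-th term, the coefficient of $z^j$ in $s^{-m}$ is at least
\[
\binom{m\nu}{l}h^l\binom{j-1}{l-1}\alpha^{j-l}
\geq\frac{1}{4T}\,\frac{\big((m\nu-l)\,h\,(j-l)\big)^l}{(l!)^2}
=\frac{1}{4T}\exp\big((2-o(1))l\big).
\]
The last step uses $(m\nu-l)h(j-l)=(1+o(1))l^2$ and Stirling's formula. By~\eqref{eq:row} and~\eqref{eq:negl},
\[
E\geq\|G_{T-1}\|^2\geq\exp\big((4-o(1))\sqrt{mT\ln\gamma}\big).
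\]

Now choose a minimal realization $S(z)^{-1}=I_m-z\hat K(I-zA)^{-1}B$. Its order is the McMillan degree of $S$, which is at most $m(\nu+1)=o(T)$. Both $S^{-1}$ and $S$ are stable, so $A$ and $A+B\hat K$ are Schur stable. The controller constructed above is $v_k=\hat Kx_k$. The first component of $u_{k+L-1}-\hat Kx_{k+L-1}$ is a fixed linear function of $(x_k,u_{[k,k+L-1]})$; let $a_0$ be its coefficient vector. In closed loop, this function equals the first component of $e_{k+L-1}$, so $a_0^\top\calH\calH^\top a_0\leq\|e\|^2$. In the reference loop with $K=0$, its variance at $k=\tau$ is $a_0^\top W_{0,\tau}a_0=E$. The direction $a=a_0/\sqrt E$ proves (i).

(ii) Let $\nu=\lfloor\omega\rfloor-1$, and let $P_\nu$ be the Chebyshev polynomial of the first kind of degree $\nu$. Define $\theta_0>0$ by
\[
\nu^{-2}+(1+\theta_0/4)\,\nu\theta_0^2/4=q .
\]
Then $\theta_0=(2-o(1))\sqrt{q/\nu}\to0$. The Fej\'er--Riesz theorem provides a real polynomial $\varphi$ of degree at most $\nu$, with $\varphi(0)>0$ and no zeros in the closed disc, such that
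\[
|\varphi(e^{i\theta})|^2=1+\nu^{-2}P_\nu\big(e^{\theta_0^2/8}\cos(\theta/2)\big)^2,\qquad|\theta|\leq\pi .
\]
We have $0\leq\cos(\theta/2)\leq e^{-\theta^2/8}$. So the Chebyshev term has modulus at most one for $|\theta|\geq\theta_0$. For $|\theta|<\theta_0$, we apply~\eqref{eq:arcosh} with $x=(\theta_0^2-\theta^2)/8$ and find that its modulus is at most
\[
\exp\Big(\nu\,(1+\theta_0/4)\,\tfrac12\sqrt{\theta_0^2-\theta^2}\Big).
\]
Integrating the logarithm gives
\[
\ln\varphi(0)^2=\langle\ln|\varphi|^2\rangle\leq\nu^{-2}+(1+\theta_0/4)\,\nu\theta_0^2/4=q .
\]
Since $|\varphi|\geq1$ on the circle, $s=\varphi(0)/\varphi$ is an admissible filter. The matrix $S^{-1}$ is then a polynomial of degree at most $m\nu+m-1<T$, so~\eqref{eq:test} applies.

From $e^{\theta_0^2/8}\geq\cosh(\theta_0/2)$, we obtain
\[
|s(1)|^{-1}\geq\frac{e^{\nu\theta_0/2}}{2\nu e^{q/2}}=\exp\big((1-o(1))\ell\big).
\]
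The Cauchy--Schwarz inequality and~\eqref{eq:negl} now give
\[
E\geq\frac{\|G(1)\|^2}{T}\geq\frac{\beta^{2(m-1)}|s(1)|^{-2m}}{T}\geq\exp\big((2-o(1))\sqrt{mT\ln\gamma}\big).\qedhere
\]
\end{proof}

For i.i.d.\ dither with covariance $\sigma^2I_m$, we have $\|e\|^2/N\to m\sigma^2$, and the margin $\varepsilon$ in our lower bounds can be taken arbitrarily small. Hence the constant $2$ in Corollary~\ref{cor:input} and the constant $4$ in Theorems~\ref{thm:output} and~\ref{thm:fl} cannot be decreased. To leading order in the exponent, white noise is a best possible dither against an unknown controller, and the worst controllers can be taken to be LTI.

The results also locate the limit of polynomial guarantees. For fixed $m$ and $1/\varepsilon$ polynomial in $T$, the loss is at most polynomial in $T$ if $\ln\gamma=O((\ln T)^2/T)$. By Theorem~\ref{thm:sharp}, it can be superpolynomial as soon as $T\ln\gamma/(\ln T)^2\to\infty$. In the opposite regime, fix $T\geq m$ and the input power, and let $\sigma\to0$. Then $\gamma$ is of order $\sigma^{-2}$, and the worst-case PE level of the input per sample is $\sigma^{2m+o(1)}$, compared with $\sigma^2$ in open loop.

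\section{Conclusion}
We proved a quantitative Fundamental Lemma for data collected under any causal controller with an unpredictable dither, a bound on the realized power, and exogenous disturbances. The worst-case loss of excitation is exponential in the square root of the horizon, and we determined the leading constant in the exponent. We do not claim that the prefactor in~\eqref{eq:lambda} or the data length~\eqref{eq:length} is optimal. It remains open which restrictions on the controller, such as slow adaptation or a delayed reaction, are the weakest that restore a polynomial bound.

\section*{Appendix: On the size of the gain in Theorem~\ref{thm:sharp}}
The controllers in Theorem~\ref{thm:sharp} use moderate power but have large coefficients. This suggests that a bound on the feedback gain might remove the loss. We show by an example that such a bound helps for a constant gain but not for an adaptive one.

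Let $m=1$, and let the plant be the delay line with state $x_k=u_{[k-T,k-1]}$. Let the dither be standard Gaussian white noise, and let the loop be in steady state. Under a constant stabilizing gain $v_k=Kx_k$, the spectral density of $u$ is at least $(1+\sqrt T\|K\|)^{-2}$. The same lower bound then holds for the smallest eigenvalue of the covariance of an input window, so the loss is polynomial.

Now fix $\gamma>1$ and use the controller of Theorem~\ref{thm:sharp}(ii). The bound~\eqref{eq:test} remains valid in steady state, because filtering $u$ by $G$ still returns $e$. The control signal can be written as
\[
v_k=K_kx_k,\qquad K_k=v_kx_k^\top/\|x_k\|^2,
\]
where $K_k$ depends only on the past. Each $v_k$ is a centered Gaussian variable of variance at most $\gamma$. Thus $|v_k|\leq2\sqrt{\gamma\ln N}$ for all $k<N$, except with probability $2/N$. Lemma~\ref{lem:tail} with $\eta=1/2$ and $\kappa=3$ gives $\|x_k\|^2\geq T/2$ for all $k<N$, except with probability $Ne^{-T/96}$. Outside these two events,
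\[
\max_{k<N}\|K_k\|\leq\sqrt{8\gamma\ln N/T}.
\]
If $T\to\infty$ with $N\geq T$ and $\ln N=o(T)$, these gains therefore tend to zero in probability. They nevertheless reduce the PE level of order $T$ by the factor $\exp(-(2-o(1))\sqrt{T\ln\gamma})$.

\end{document}
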